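# A Tower Lower Bound for Diminishing-Step Gradient Ascent on the Sigmoid Parameterization of Densest k-Subgraph

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Sidiropoulos, and Konar relax the Densest k-Subgraph (DkS) problem with unit diagonal loading. They solve the relaxation either by the Frank-Wolfe algorithm or through a sigmoid parameterization of its constraints. We show that gradient ascent on this parameterization has no elementary convergence rate, even when it converges globally. We construct unweighted $n$-vertex graphs on which it reaches an optimal subgraph from every initialization, for all step sizes that are square-summable but not summable. Yet if it starts in $[-1,1]^n$ and the squared step sizes sum to at most $k^{-2}$, the number of iterations it needs is at least a tower of exponentials of height $\Omega(n^{1/8})$. On a second family, every stationary point of the relaxation is optimal and Frank-Wolfe converges at a polynomial rate from every start. There, gradient ascent from $[-1,1]^n$ with any step sizes at most $k^{-2}$ needs $\exp(\Omega(n^{1/8}\log n))$ iterations. Both bounds concern inverse-polynomial relative accuracy, and neither covers adaptive methods such as AdamW.

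## Introduction

Finding tightly connected groups of vertices is a basic task in graph mining (Lanciano et al. 2024). When the size of the group is prescribed, the task is the NP-hard Densest k-Subgraph (DkS) problem: choose $k$ vertices that span as many edges as possible (Feige, Peleg, and Kortsarz 2001).

Lu, Sidiropoulos, and Konar (2025) add $\lambda$ to the diagonal of the adjacency matrix, relax the constraint to its convex hull, and recommend $\lambda=1$. They give two ways to avoid projections. One is the Frank-Wolfe algorithm. The other writes the variables as normalized sigmoids of free parameters, so that unconstrained optimizers apply. The second approach does worse overall in their experiments, and they suggest that the parameterized landscape may be responsible.

This paper asks what guarantee the parameterization could have. Failure at a strict local maximum would say little, since every local method can fail in that way. We therefore study instances on which gradient ascent provably succeeds, or on which the relaxation is provably easy, and we bound the running time from below.

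**Related Work:** The relaxation is tight for every $k$ when $\lambda=2$ (Barman 2018), and more generally when $\lambda\ge1$ (Lu, Sidiropoulos, and Konar 2026). For non-integral $\lambda>1$, the latter paper also proves finite convergence of a saddle-escaping Frank-Wolfe method. Levin, Kileel, and Boumal (2025) describe how smooth parameterizations affect critical points and local optima. These results do not bound the running time of the parameterized method.

The closest lower bounds concern other problems. Du et al. (2017) construct functions on which gradient descent needs exponential time to pass a sequence of saddles. Li et al. (2023) show that softmax policy gradient, although globally convergent, can need a number of iterations doubly exponential in the effective horizon. For potential games, Panageas et al. (2023) prove an exponential bound for fictitious play. Anagnostides et al. (2026) prove an exponential bound for follow-the-regularized-leader and a doubly exponential bound for multiplayer fictitious play. All of these bounds are towers of constant height. We know of no earlier non-elementary bound for a sigmoid- or softmax-parameterized gradient method.

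We borrow two ideas. Reparameterized gradient descent behaves like mirror descent (Amid and Warmuth 2020). Also, a method that accumulates gradients can be led along a path on which each move must undo an earlier deficit, as in Panageas et al. (2023). The new ingredient is a tie, made exact by unit loading, that is broken only by the $1/\text{time}$ tails of the sigmoids. Each such tie exponentiates the elapsed time.

**Contributions:** We prove two results for $\lambda=1$.

- There are unweighted graphs on which gradient ascent with square-summable, non-summable steps finds an optimum from every start. From $[-1,1]^n$, which contains the initialization of Lu, Sidiropoulos, and Konar (2025), it needs tower time if $\sum_t\eta_t^2\le k^{-2}$ (Theorem 1).
- There are unweighted graphs whose relaxation has no suboptimal stationary point and is solved by Frank-Wolfe at a polynomial rate. On them, gradient ascent from $[-1,1]^n$ with steps $\eta_t\le k^{-2}$ needs $\exp(n^{\Omega(1)})$ iterations (Theorem 2).

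Both bounds apply to the sum of the step sizes, so they do not merely count short steps.

**Notation:** Iterates carry a superscript or subscript $t$, which is omitted when clear. For a vector $x$ and a set $S$, let $x(S)=\sum_{i\in S}x_i$. The sigmoid is $\sigma(\theta)=1/(1+e^{-\theta})$. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(m+1)=e^{\mathrm{tow}(m)}$. The *rounding* of $x$ is the set of its $k$ largest coordinates, with ties broken arbitrarily.

## Problem Formulation

Let $A$ be the adjacency matrix of a simple graph on $n$ vertices. The relaxation with unit loading is

$$f^*=\max\Big\{f(x):=x^{\mathsf T}(A+I)x\ :\ x\in[0,1]^n,\ \sum_i x_i=k\Big\}.\tag{1}$$

The indicator of a $k$-set that spans $e$ edges has value $2e+k$. The parameterization of Lu, Sidiropoulos, and Konar (2025, Eq. (20)) maps $\theta\in\mathbb R^n$ to $x$ by

$$s_i=\sigma(\theta_i),\qquad Z=\sum_i s_i,\qquad a=\frac{k}{\max\{Z,k\}},\qquad x=as.\tag{2}$$

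Put $g=(A+I)x$. By the chain rule, gradient ascent on $\frac12f(x(\theta))$ with step sizes $\eta_t>0$ is

$$\theta_i^{t+1}=\theta_i^t+\eta_t\,a_t\,\sigma'(\theta_i^t)\,(g_i^t-\mu_t),\qquad 
\mu_t=\begin{cases}0,&Z_t<k,\\ f(x^t)/k,&Z_t>k.\end{cases}\tag{3}$$

At the kink $Z_t=k$ we allow any $\mu_t\in[0,f(x^t)/k]$, that is, any Clarke subgradient. Both $g_i$ and $\mu$ always lie in $[0,k]$.

Since the objective is nonsmooth, the standard step-size conditions are $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$ (see, e.g., Davis et al. 2020).

**Theorem 1.** *For every integer $m\ge1$ there are a simple graph on $n=\Theta(m^8)$ vertices and a size $k$ for which (3) behaves as follows.*

*(a) Suppose $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. Then for every $\theta^0\in\mathbb R^n$ we have $f(x^t)\to f^*$, and the rounding of $x^t$ is a densest $k$-subgraph for all large $t$.*

*(b) Suppose $\sum_t\eta_t^2\le k^{-2}$ and $\theta^0\in[-1,1]^n$. Then $f(x^t)\le f^*-m^3$ whenever $\sum_{u<t}\eta_u\le\mathrm{tow}(m)$, and in particular whenever $t\le\mathrm{tow}(m)$. If $\theta^0=0$, then for all such $t\ge1$ the rounding of $x^t$ is at least $m^3$ edges short of optimal.*

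For example, $\eta_t=1/(2k(t+1)^{2/3})$ satisfies the step-size hypotheses of both parts. Since $f^*\le n^2$, reaching relative error $\varepsilon$ can take $\mathrm{tow}(\Omega(\varepsilon^{-1/13}))$ iterations.

The relaxation in Theorem 1 has suboptimal stationary points, all of which the iteration eventually passes. The next result removes them and also admits constant step sizes.

**Theorem 2.** *For every $m\ge1$ there is a simple graph, with the same $n$ and $k$, that has the following properties.*

*(a) Every stationary point of (1) is a global maximizer. For $0<\varepsilon\le1$, Frank-Wolfe with either step-size rule of Lu, Sidiropoulos, and Konar (2025) reaches value $f^*-\varepsilon$ within $O(n^4/\varepsilon)$ iterations from every feasible point.*

*(b) If $\eta_t\le k^{-2}$ for all $t$ and $\theta^0\in[-1,1]^n$, then the conclusions of Theorem 1(b) hold with $(m/2)^m$ in place of $\mathrm{tow}(m)$.*

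## Proposed Construction

**The Graphs:** We do not optimize the constants or the exponent. Let

$$\ell=4m+1,\qquad b=16\ell^2,\qquad N=64b^2.$$

Take disjoint cliques $V_1,\dots,V_\ell$, called *groups*, of sizes

$$n_1=2N^2,\qquad n_j=4b\ \ (j\text{ even}),\qquad n_j=N\ \ (j\ge3\text{ odd}).$$

Join every vertex of $V_j$ to every vertex of $V_{j+1}$. Let $T$ be the union of the groups, and let $\nu=|T|$.

Add a clique $B=\{\beta_1,\dots,\beta_h\}$ with $h=32\nu$. Join every vertex of $V_j$ to $\beta_1,\dots,\beta_{c_j}$, where

$$c_j=\lceil j/2\rceil\quad\text{for Theorem 1},\qquad c_j=j\quad\text{for Theorem 2}.$$

Finally, set $k=h+b$. Then $n=33\nu=\Theta(m^8)$, and $a\ge k/n\ge3/4$ at all times.

Write

$$X_j=x(V_j),\qquad C_j=x(\{\beta_1,\dots,\beta_{c_j}\}),\qquad W=x(T),\qquad w=s(T),$$

with $X_0=X_{\ell+1}=0$. Unit loading makes $g$ constant on each group:

$$g_i=C_j+X_{j-1}+X_j+X_{j+1}\quad(i\in V_j),\qquad g_i\ge x(B)\quad(i\in B).\tag{4}$$

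In particular, $g_i\le\ell+W\le2\nu$ for $i\in T$.

**Lemma 1.** *We have $f^*=h^2+2c_\ell b+b^2$, attained by $B$ together with any $b$ vertices of $V_\ell$. Every $x\in[0,1]^n$ with $\sum_ix_i\le k$ satisfies*

$$f(x)\le f^*-2\sum_j(c_\ell-c_j)X_j.$$

*Proof.* Since $C_j\le c_j$,

$$f(x)=x(B)^2+2\sum_jC_jX_j+\sum_{|j-p|\le1}X_jX_p\le\big[x(B)^2+2c_\ell W+W^2\big]-2\sum_j(c_\ell-c_j)X_j.$$

If $W\le b$, the bracket is at most $h^2+2c_\ell b+b^2$. If $W>b$, it is at most $(k-W)^2+2c_\ell W+W^2$. This function decreases on $[b,\nu]$, so the same bound holds. The stated sets attain the bound. □

The idea of the construction is as follows. The clique $B$ fills up, and about $b$ units of mass remain to travel from $V_1$ to $V_\ell$. While this mass sits on $V_{j-1}$, the group $V_j$ builds a lead over $V_{j+1}$ proportional to the elapsed time. If $c_{j+1}=c_j$, only the residual mass on $V_{j+2}$ can erode that lead. The residual mass is of order $1/\text{time}$, so it erases every lead, but only at a logarithmic rate.

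**Mirror Coordinates:** Let $\psi(\theta)=2\theta+e^\theta-e^{-\theta}$, so that $\psi'=1/\sigma'$, and put $y_i=\psi(\theta_i)$. The vectors $\theta,y,s,x$ order their coordinates in the same way. We use two facts:

$$s_i\le2/|y_i|\ \text{ if }y_i<0,\qquad 1-s_i\le2/y_i\ \text{ if }y_i>0,\tag{5}$$

$$1/s_{i'}\le1/s_i+\max\{0,\ y_i-y_{i'}\}.\tag{6}$$

Fact (5) follows from $|\psi(\theta)|\le2e^{|\theta|}$. Fact (6) holds because the derivative of $1/s$ with respect to $y$ is $-e^{-\theta}/\psi'(\theta)\in(-1,0)$.

We measure time by $\tau_t=\sum_{u<t}\delta_u$, where $\delta_u=\eta_ua_u$.

**Lemma 2.** *Suppose $\eta_t\le1/k$ for all $t$. Then each step multiplies each $s_i$ by a factor in $[3/4,4/3]$, and*

$$\Big|y_i^t-\sum_{u<t}\delta_u(g_i^u-\mu_u)\Big|\le E_t:=\|y^0\|_\infty+\frac{k^2}{6}\sum_{u<t}\delta_u^2.$$

*Proof.* A step changes $\theta_i$ by $\Delta=\delta\sigma'(\theta_i)(g_i-\mu)$, and $|\Delta|\le1/4$. The first claim follows because $\ln\sigma$ is 1-Lipschitz.

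The linear term in the change of $y_i$ is $\psi'(\theta_i)\Delta=\delta(g_i-\mu)$. Since $|\psi''|\le\psi'$, the Taylor remainder is at most

$$\tfrac12e^{1/4}\psi'(\theta_i)\Delta^2\le\tfrac18e^{1/4}\delta^2k^2\le\delta^2k^2/6.$$

Summing over the steps proves the second claim. □

Call a run *regular* if $\eta_t\le1/k$ for all $t$, $Z_0\ge k/4$, $w_0\ge3b/4$, and $E_t\le Y+\tau_t$ for some constant $Y$. For such a run, put $\tau^*=\max\{1,2Y/\nu\}$.

**Lemma 3.** *A regular run has the following properties.*

*(a) For all $t$, $w_t\ge3b/4$ and $W_t\ge b/2$.*

*(b) If $Z_t>k$, then $g_i^t-\mu_t\le-28\nu$ for all $i\in T$.*

*(c) If $\tau_t\ge\tau^*$, then every coordinate in $B$ exceeds every coordinate in $T$, and $s^t(B)\ge h-32/\tau_t$.*

*(d) If $\tau_t\ge3\tau^*$, then $w_t\le2b$, and hence $0\le g_i^t\le3b$ for all $i\in T$.*

*Proof.* (a) If $Z_t<k$, no coordinate of $s$ decreases. If $Z_t\ge k$, then $w_t\ge k-h=b$, and Lemma 2 gives $Z_{t+1}\ge3k/4$ and $w_{t+1}\ge3b/4$. Thus $Z\ge k/4$ and $w\ge3b/4$ at all times, and $W=aw\ge b/2$.

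(b) Here $\mu\ge x(B)^2/k\ge(k-\nu)^2/k\ge30\nu$, while $g_i\le2\nu$.

(c) At all times $x(B)\ge k/4-\nu\ge7\nu$. For $i\in B$ and $i'\in T$, (4) and Lemma 2 give

$$y_i-y_{i'}\ge5\nu\tau-2Y-2\tau\ge3\nu\tau.$$

By (a), some $i'\in T$ has $s_{i'}\ge2/\nu$, so $y_{i'}\ge-\nu$ by (5). Hence $y_i\ge2\nu\tau$ and $1-s_i\le1/(\nu\tau)$. Now sum over $B$.

(d) Let $t'$ be the first time with $\tau_{t'}\ge\tau^*$, so that $\tau_{t'}\le2\tau^*$. From then on, $w>3b/2$ implies $Z>k$ by (c), and so $w$ decreases by (b). If instead $w\le3b/2$, the next value of $w$ is at most $2b$. It therefore suffices to find $u\in[t',t]$ with $w_u\le3b/2$.

If there is no such $u$, then every $i\in T$ satisfies

$$y_i^t\le Y+\tau_t+2\nu\tau_{t'}-28\nu(\tau_t-\tau_{t'})\le(\tfrac12+60-81)\nu\tau^*\le-\nu.$$

By (5) this gives $w_t\le2$, contradicting (a). □

Define the cumulative mass and the cumulative gradient of each group:

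$$H_j^t=\sum_{u<t}\delta_uX_j^u,\qquad P_j^t=\sum_{u<t}\delta_uC_j^u+H_{j-1}^t+H_j^t+H_{j+1}^t.$$

Then

$$P_{j+1}^t-P_j^t=\sum_{u<t}\delta_u(C_{j+1}^u-C_j^u)+H_{j+2}^t-H_{j-1}^t.\tag{7}$$

The sum in (7) vanishes if $c_{j+1}=c_j$, and it lies in $[0,\tau_t]$ otherwise.

**Lemma 4.** *In a regular run, suppose $\tau_t\ge3\tau^*$ and $P_p^t-P_j^t-2E_t\ge D>0$. Then every coordinate in $V_p$ exceeds every coordinate in $V_j$, and $X_j^t\le2n_j/D$.*

*Proof.* By Lemma 2, $y_i\le y_{i'}-D$ for all $i\in V_j$ and $i'\in V_p$. Since $w\le2b$ and $n_p\ge4b$, some $i'\in V_p$ has $s_{i'}\le1/2$, that is, $y_{i'}\le0$. By (5), $x_i\le s_i\le2/D$ for every $i\in V_j$. □

## Global Convergence

*Proof of Theorem 1(a).* In this proof the graph and the run are fixed, and asymptotic notation refers to $t\to\infty$.

**Reduction to a Regular Run:** We have $Z_t\ge k$ infinitely often. Otherwise, from some time on, each $\theta_i$ would increase by at least $\eta_t\sigma'(\theta_i)\sigma(\theta_i)$ in each step. Since $\sum_t\eta_t=\infty$, each $\theta_i$ would tend to infinity, giving $Z_t\to n>k$.

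Restart the clock at a time when $Z\ge k$ and after which all step sizes are at most $1/k$. The run is now regular, $E_t$ is bounded, and $\tau_t\to\infty$.

**Residual Mass:** By Lemmas 2 and 3(d), any two coordinates of $y$ in $T$ differ by at most $3b\tau+O(1)$. Some vertex of $T$ has $s\ge2/\nu$. Hence (6) gives $1/s_i\le3b\tau+O(1)$ for all $i\in T$. Using $a\ge3/4$, we obtain for odd $j$ and large $t$

$$X_j\ge\frac{N}{4b\tau+O(1)}\ge\frac{15b}{\tau}.\tag{8}$$

**Emptying the Groups:** We show by induction on $j=0,\dots,\ell-1$ that $X_j\to0$, and that for even $j$ eventually $X_j\le11b/\tau$. The case $j=0$ is trivial.

Let $j$ be odd, so that $c_{j+1}=c_j$. By (7), (8), and the induction hypothesis, $P_{j+1}-P_j$ eventually increases in each step by at least $4b\,\delta_t/\tau_t$. The sum of these increments diverges, since $\delta_t/\tau_t\ge\ln(\tau_{t+1}/\tau_t)$. Lemma 4 gives $X_j\to0$.

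Let $j\ge2$ be even, so that $c_{j+1}=c_j+1$. Lemma 3(c) gives $C_{j+1}-C_j\ge3/4-o(1)$, and $X_{j-1}\to0$ gives $H_{j-1}=o(\tau)$. By (7), $P_{j+1}-P_j\ge(3/4-o(1))\tau$. Since $n_j=4b$, Lemma 4 gives $X_j\le11b/\tau$ for large $t$.

**The Limit:** We next show that $Z_t\to k$. The one-step changes of $Z$ and $w$ tend to zero. Also, $Z$ increases whenever $Z<k$, and $Z\ge k$ infinitely often. Hence $\liminf Z_t\ge k$.

For the other direction, $Z_t\le k$ infinitely often, since otherwise Lemmas 2 and 3(b) would force $w\to0$. Lemma 3(c) gives $Z=h+w-o(1)$, and $w$ decreases whenever $Z>k$. If $Z_t>k$ and $u<t$ is the last time with $Z_u\le k$, it follows that $w_t\le w_{u+1}\le b+o(1)$. Hence $\limsup Z_t\le k$.

We conclude that $a\to1$, $x(B)\to h$, and $X_\ell\to b$. Therefore $f(x^t)\to f^*$.

The coordinates of $y$ within $V_\ell$ differ by at most $2E_t=O(1)$. By (6), all coordinates of $x$ in $V_\ell$ thus stay bounded away from zero, while those in $T\setminus V_\ell$ tend to zero. By Lemma 3(c), the rounding eventually consists of $B$ and $b$ vertices of $V_\ell$. This set is optimal by Lemma 1. □

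## Computational Complexity

**Gradient Ascent:** Assume the hypotheses of Theorem 1(b) or Theorem 2(b). Then $s_i^0>1/4$ for all $i$, and $\|y^0\|_\infty\le\psi(1)<4.5$. Hence

$$E_t\le5\quad\text{in Theorem 1(b)},\qquad E_t\le5+\tau_t\quad\text{in Theorem 2(b)}.$$

In both cases the run is regular with $\tau^*=1$.

Let $U=5N$, and let $t_0$ be the first time with $\tau_{t_0}\ge U$. Throughout, a first time that does not exist is $\infty$. We begin by showing that the mass starts on $V_1$.

**Lemma 5.** *For all $t\le t_0$, we have $X_1^t\ge b/4$ and $H_j^t\le2U$ for every $j\ge2$.*

*Proof.* Let $i\in T\setminus V_1$ and $i'\in V_1$. The steps with $\tau_u<3$ have total length at most $4$. On these steps $g_i-g_{i'}\le\ell+3N\le4N$, because $g_{i'}\ge X_1$. On later steps $g_i-g_{i'}\le3b$. Since $\tau_t\le U+1$, Lemma 2 gives

$$y_i^t-y_{i'}^t\le16N+3b(U+1)+2(U+6)\le16bN.$$

If $s^t(V_1)>4b$, then $X_1^t\ge3b$. Otherwise some $i'\in V_1$ has $1/s_{i'}\ge n_1/(4b)=32bN$. Then (6) gives $1/s_i\ge16bN$ for all $i\in T\setminus V_1$. There are at most $\ell N$ such vertices, so $\sum_{j\ge2}X_j^t\le1$ and $X_1^t\ge b/2-1\ge b/4$.

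By Lemma 3(d), the second case holds whenever $\tau\ge3$. Hence $H_j^t\le4N+U+1\le2U$ for $j\ge2$. □

Call $V_j$ *active* at a time $t\ge t_0$ if $H_j^t\ge\ell\tau_t$. For $j\ge2$, let $t_j$ be the first time $t\ge t_0$ at which some group of index at least $j$ is active. Then $t_0\le t_2\le t_3\le\cdots$. Put $z_j=\tau_{t_j}/U\ge1$, with $z_j=\infty$ if $t_j=\infty$.

**Lemma 6.** *Let $2\le j<\ell$.*

*(a) If $t_0\le t<t_j$, then $X_p^t\le N/\tau_t$ for every $p>j$. Moreover, some group of index less than $j$ has all its coordinates above all coordinates in $V_{j+1}\cup\dots\cup V_\ell$.*

*(b) If $t_0\le t\le t_j$ and $p>j$, then $H_p^t\le U\big(2+\ln(\tau_t/U)\big)\le2\tau_t$. In particular, if $t_j$ is finite, then $V_j$ itself is active at time $t_j$.*

*Proof.* (a) By Lemma 3(a), $\sum_qH_q\ge b\tau/2=8\ell^2\tau$. So some $q$ has $P_q\ge H_q\ge8\ell\tau$. This group is active, and therefore $q<j$.

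For $p>j$, each of $H_{p-1},H_p,H_{p+1}$ is less than $\ell\tau$, so $P_p\le4\ell\tau$. Thus

$$P_q-P_p-2E_t\ge4\ell\tau-2(5+\tau)\ge2\tau,$$

and Lemma 4 applies.

(b) For $u\ge t_0$ we have $\delta_u\le\tau_u$, and so $\delta_u/\tau_u\le2\ln(\tau_{u+1}/\tau_u)$. Summing (a) and using Lemma 5 gives $H_p^t\le2U+2N\ln(\tau_t/U)$. The last inequality in (b) is $2+\ln z\le2z$ for $z\ge1$. Since $\ell>2$, no group of index above $j$ is active at time $t_j$. □

**Lemma 7.** *Let $j$ be odd with $3\le j\le\ell-2$. In the setting of Theorem 1(b), $z_{j+1}\ge\exp(z_{j-1})$. In the setting of Theorem 2(b), $z_{j+1}\ge(\ell/7)z_{j-1}$.*

*Proof.* Suppose the claimed inequality fails. Then $t_{j+1}$ is finite. Consider any $t\in[t_{j-1},t_{j+1}]$. Lemma 6(b) and the monotonicity of $H_{j-1}$ give

$$H_{j-1}^t\ge\ell Uz_{j-1},\qquad H_{j+2}^t\le U\big(2+\ln(\tau_t/U)\big)\le2\tau_t.$$

In the setting of Theorem 1(b), we have $c_{j+1}=c_j$ and $\ln(\tau_t/U)\le z_{j-1}$. Since $\ell\ge5$, (7) gives

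$$P_j^t-P_{j+1}^t-2E_t\ge U(\ell z_{j-1}-2-z_{j-1})-10\ge U.$$

In the setting of Theorem 2(b), we have $\ell Uz_{j-1}\ge7\tau_t$, and (7) gives

$$P_j^t-P_{j+1}^t-2E_t\ge7\tau_t-2\tau_t-\tau_t-2(5+\tau_t)\ge U.$$

In both settings, Lemma 4 gives $X_{j+1}^t\le8b/U\le1$ throughout the interval. By Lemma 6(b), $H_{j+1}\le2\tau$ holds at time $t_{j-1}$. It therefore still holds at time $t_{j+1}$. But $V_{j+1}$ is active at time $t_{j+1}$, a contradiction. □

*Proof of Theorems 1(b) and 2(b).* Apply Lemma 7 for $j=3,5,\dots,2m+1$. This gives $z_{2m+2}\ge\mathrm{tow}(m)$ in the first setting and $z_{2m+2}\ge(\ell/7)^m\ge(m/2)^m$ in the second. Since $\tau_t\le\sum_{u<t}\eta_u$, every time $t$ covered by the theorems satisfies $t<t_{2m+2}$.

Call $V_1,\dots,V_{2m+2}$ the *early* groups. In both graphs they satisfy $c_\ell-c_j\ge m$. They also carry mass at least $b/4$. For $t\le t_0$ this is Lemma 5. For $t\ge t_0$, the other groups carry at most $\ell N/U\le\ell$ by Lemma 6(a), while $W\ge b/2$. Lemma 1 now gives

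$$f(x^t)\le f^*-mb/2\le f^*-m^3.$$

For the rounding, let $\theta^0=0$ and $t\ge1$. We claim that some early group has all its coordinates strictly above those of all non-early groups. For $t\ge t_0$ this is Lemma 6(a).

For $t\le t_0$, we show by induction that $V_1$ lies above $V_3\cup\dots\cup V_\ell$, weakly at time $0$ and strictly afterwards. The weak ordering at a given time implies $X_p\le(N/n_1)X_1\le X_1/6$ for $p\ge3$. By (4) and Lemma 5, the value of $g$ on $V_1$ then exceeds its value on each such $V_p$ by at least $X_1/2-\ell>0$. The update $\theta+\delta\sigma'(\theta)(g-\mu)$ is strictly increasing in $g$. It is also increasing in $\theta$, because $\delta|g-\mu|\le1$ and $|\sigma''|\le1/4$. So the ordering is strict at the next time, which proves the claim.

The rounding contains at least $k-h=b$ vertices of $T$. By the claim, either all its vertices in $T$ are early, or it contains an entire early group. In both cases it has at least $b$ early vertices. By Lemma 1 its value is at most $f^*-2mb$, so it is at least $mb\ge m^3$ edges short of optimal. □

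**The Frank-Wolfe Algorithm:** For $x$ feasible for (1), let $v$ maximize $g^{\mathsf T}v$ over the feasible set. Put $d=v-x$, $\Gamma=g^{\mathsf T}d$, and $L=\|A+I\|_2$. The point $x$ is stationary exactly when $\Gamma=0$. Otherwise the algorithm moves to $x+\gamma d$, using one of the two rules

$$\gamma=\min\Big\{1,\frac{\Gamma}{L\|d\|_2^2}\Big\}\qquad\text{or}\qquad\gamma=\min\Big\{1,\frac{\Gamma}{2kL}\Big\}.$$

*Proof of Theorem 2(a).* Here $c_j=j$. Let $r=f^*-f(x)$. We show that

$$\Gamma\ge\min\{1/8,\ r/k\}.\tag{9}$$

Assume $\Gamma\le1/8$, and put $\xi=h-x(B)=W-b\ge0$. Moving mass $\xi$ from $T$ to $B$ is feasible. By (4), $\Gamma\ge(k-3\nu)\xi\ge k\xi/2$. In particular, $\xi\le1/4$ and $W\le4b$.

For $j<\ell$, moving all the mass of $V_j$ to $V_{j+1}$ is therefore also feasible. By (4),

$$\Gamma\ge X_j\,(x_{\beta_{j+1}}+X_{j+2}-X_{j-1})\ge X_j\,(3/4-X_{j-1}).$$

Starting from $X_0=0$, induction gives $X_j\le2\Gamma\le1/4$ for all $j<\ell$. Hence $X_\ell\ge b-2\ell\Gamma$, and

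$$f(x)\ge(h-\xi)^2+2(\ell-\xi)(b-2\ell\Gamma)+(b-2\ell\Gamma)^2\ge f^*-2k\xi-4\ell(\ell+b)\Gamma\ge f^*-k\Gamma.$$

This proves (9). In particular, every stationary point is optimal.

The rest is the usual one-step estimate (see Lacoste-Julien 2016). We have $\|d\|_2^2\le2k$, $\Gamma\le k^2$, $k/2\le L\le n$, and

$$f(x+\gamma d)-f(x)\ge2\gamma\Gamma-\gamma^2L\|d\|_2^2.$$

The second rule takes $\gamma=\Gamma/(2kL)$, which makes the right side at least $\Gamma^2/(2n^2)$. The first rule maximizes the right side over $[0,1]$, so it has the same guarantee.

By (9), each step with $r\ge k/8$ gains at least $1/(128n^2)$. Since $r\le n^2$, there are $O(n^4)$ such steps. Afterwards $r_{t+1}\le r_t-r_t^2/(2n^4)$, so $1/r$ grows by at least $1/(2n^4)$ per step. Hence $r\le\varepsilon$ after $O(n^4/\varepsilon)$ iterations. □

## Conclusion

For the sigmoid parameterization of the unit-loaded DkS relaxation, convergence from every start does not imply any elementary bound on the running time of diminishing-step gradient ascent. With step sizes at most $k^{-2}$, even the absence of suboptimal stationary points does not imply a polynomial bound, on graphs where Frank-Wolfe has one.

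These are worst-case results on very large graphs, and they do not explain the experiments of Lu, Sidiropoulos, and Konar (2025), which use AdamW. We leave open whether comparable bounds hold for adaptive methods, for large step sizes, or for constant relative error.

## References

Amid, E.; and Warmuth, M. K. 2020. Reparameterizing Mirror Descent as Gradient Descent. In *Advances in Neural Information Processing Systems*, volume 33.

Anagnostides, I.; Panageas, I.; Patris, N.; and Sandholm, T. 2026. (Doubly) Exponential Lower Bounds for Follow the Regularized Leader in Potential Games. Preprint.

Barman, S. 2018. Approximating Nash Equilibria and Dense Subgraphs via an Approximate Version of Carathéodory's Theorem. *SIAM Journal on Computing*, 47(3).

Davis, D.; Drusvyatskiy, D.; Kakade, S.; and Lee, J. D. 2020. Stochastic Subgradient Method Converges on Tame Functions. *Foundations of Computational Mathematics*, 20.

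Du, S. S.; Jin, C.; Lee, J. D.; Jordan, M. I.; Póczos, B.; and Singh, A. 2017. Gradient Descent Can Take Exponential Time to Escape Saddle Points. In *Advances in Neural Information Processing Systems*, volume 30.

Feige, U.; Peleg, D.; and Kortsarz, G. 2001. The Dense k-Subgraph Problem. *Algorithmica*, 29: 410–421.

Lacoste-Julien, S. 2016. Convergence Rate of Frank-Wolfe for Non-Convex Objectives. arXiv:1607.00345.

Lanciano, T.; Miyauchi, A.; Fazzone, A.; and Bonchi, F. 2024. A Survey on the Densest Subgraph Problem and Its Variants. *ACM Computing Surveys*, 56(8).

Levin, E.; Kileel, J.; and Boumal, N. 2025. The Effect of Smooth Parametrizations on Nonconvex Optimization Landscapes. *Mathematical Programming*, 209. arXiv:2207.03512.

Li, G.; Wei, Y.; Chi, Y.; and Chen, Y. 2023. Softmax Policy Gradient Methods Can Take Exponential Time to Converge. *Mathematical Programming*, 201.

Lu, Q.; Sidiropoulos, N. D.; and Konar, A. 2025. Densest k-Subgraph Mining via a Provably Tight Relaxation. In *Proceedings of the AAAI Conference on Artificial Intelligence*, volume 39.

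Lu, Q.; Sidiropoulos, N. D.; and Konar, A. 2026. On Densest k-Subgraph Mining and Diagonal Loading: Optimization Landscape and Finite-Step Exact Convergence Analysis. arXiv:2410.07388, version of February 2026.

Panageas, I.; Patris, N.; Skoulakis, S.; and Cevher, V. 2023. Exponential Lower Bounds for Fictitious Play in Potential Games. In *Advances in Neural Information Processing Systems*, volume 36.
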